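# How Many Previous Slots Are Needed to Achieve Shannon Capacity in a Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted discrete memoryless wiretap channel with positive secrecy capacity. It carries independent uniform messages, any $t$ of which must be jointly secret from all that the eavesdropper ever receives. The encoder remembers $e$ previous slots. The decoder works without delay and remembers $d$ previous slots, which limits error propagation. When the main channel is more capable, in particular for degraded channels, we find the capacity for all $e,d,t$. For an arbitrary channel and unrestricted encoder memory, we find exactly which $d$ give the *Shannon capacity*. The results hold with *strong secrecy*.

## I. Introduction

Wyner [1] and Csiszár and Körner [2] found the secrecy capacity $R_s$ of the wiretap channel. It is usually below the Shannon capacity $C$ of the main channel. Carleial and Hellman [3] observed that this loss can be avoided if parts of the message need only be secret separately. Secure multiplex coding [4], [5] develops this idea for block codes, in which all messages are available in advance. Related linear transforms are studied in [6] and [7].

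Shah, Parameswaran and Sharma [8] considered messages which arrive slot by slot. On a degraded channel they use each message as the key for the next, and reach rate $C$ with each message secret. In [9] a key buffer makes any fixed number of recent messages jointly secret. In both schemes the receiver depends on the whole chain of earlier slots. Errors therefore propagate, and the chain is restarted from time to time at a low rate. These papers do not ask how much of this dependence is necessary. A similar tension between security and error propagation is known for self-synchronizing ciphers [10].

In this paper we ask how far back the two ends must look. Alice may use $e$ previous slots, Bob may use $d$, and any $t$ messages must be jointly secret. For a degraded channel we show that the largest rate which can be maintained in every slot is
$$\max_{p(x)}\min\Big\{I(X;Y),\ \Big(1+\frac dt\Big)s,\ s+\frac et\,I(X;Z)\Big\},\qquad s=I(X;Y)-I(X;Z).$$
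With one auxiliary variable the result extends to more capable channels.

For general channels and unrestricted encoder memory, we give a single-letter condition on $d/t$ which is necessary and sufficient for reaching $C$. Here previous slots have a second use: they supply noise which Bob can cancel and Eve cannot. We also find channels with $R_s>0$ for which no finite $d$ is enough.

The constructions use several known tools. These are MDS codes for hiding subsets of symbols [6], diagonal interleaving [11], the second moment method for resolvability [12], [13], and the use of a key as the randomization of a wiretap code [14].

Section II gives the model. Section III states and proves the two theorems. Section IV applies them to Gaussian and binary channels, and Section V concludes.

On notation: $[i,j]$ is an interval of integers, $Y_i^j=(Y_i,\ldots,Y_j)$ and $W_S=(W_k)_{k\in S}$. Logarithms are to base 2. We write
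$$\Delta(V|U)=I(V;Y|U)-I(V;Z|U).$$

## II. Channel Model and Problem Statement

The channel $p(y,z|x)$ is memoryless, with finite alphabets and no feedback. Alice sends $X$, Bob receives $Y$ and Eve receives $Z$. We have $C=\max I(X;Y)$ and $R_s=\max\Delta(V|U)$, the latter over Markov chains $U\to V\to X\to(Y,Z)$. We assume $R_s>0$. The main channel is *more capable* if $I(X;Y)\ge I(X;Z)$ for all $p(x)$.

A slot consists of $n$ channel uses. We study the steady state, so slots are indexed by $k\in\mathbb Z$. The input and output vectors of slot $k$ are $X_k,Y_k,Z_k$. At the start of slot $k$ Alice gets a message $W_k$, uniform on a set $\mathcal W$, and a private random variable $\omega_k$. All of these are independent. There is no shared key.

### Encoder

An encoder with memory $e\in\{0,1,\ldots,\infty\}$ has the form
$$X_k=f_k(W_{k-e}^k,\omega_{k-e}^k).$$
For $e=\infty$ this is an arbitrary causal stochastic encoder.

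### Decoder

A decoder with memory $d\in\{0,1,\ldots\}$ has the form
$$\widehat W_k=\phi_k(Y_{k-d}^k).$$
Thus a corrupted slot affects at most $d+1$ messages, and a receiver who joins late misses only $d$.

*Definition 1:* Let $t\ge1$. A rate $R$ is achievable if there are such codes with $\liminf_n\frac1n\log|\mathcal W|\ge R$ and
$$\sup_k\Pr\{\widehat W_k\ne W_k\}\to0,\qquad \sup_{|S|\le t}I(W_S;Z_{-\infty}^{\infty})\to0$$
as $n\to\infty$. The supremum of the achievable rates is $C(e,d,t)$.

The criterion of [8] corresponds to $t=1$, and that of [9] to intervals $S$. Our converses use only intervals $S$ and leakage $o(n)$. An independent strongly secret wiretap code [15] in each slot shows that $C(e,d,t)\ge R_s$.

## III. Capacity of the Wiretap Channel with Finite Memory

**Theorem 3.1.** *If the main channel is more capable, then*
$$C(e,d,t)=\max_{p(u,x)}\min\Big\{a,\ \Big(1+\frac dt\Big)s,\ s+\frac et(a-s)\Big\},\tag{1}$$
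*where $a=I(X;Y)$ and $s=\Delta(X|U)$. The third term is omitted if $e\ge t$. For a degraded channel $U$ may be taken constant.*

**Theorem 3.2.** *Consider any channel of Section II, with $e=\infty$. For every Markov chain $U\to T\to V\to X\to(Y,Z)$ with $\Delta(V|U)\ge0$,*
$$C(\infty,d,t)\ge\min\Big\{I(V;Y),\ \Delta(V|U)+\frac dt\,\Delta(T|U)\Big\}.\tag{2}$$
*Moreover, $C(\infty,d,t)=C$ if and only if the right side of (2) equals $C$ for some such chain.*

### A. Reduction to linear algebra

It is enough to code over a *frame* of slots $1,\ldots,B$, with messages only in slots $d+1,\ldots,B$. To see this, divide every slot into $B$ mini-slots. In the $b$th mini-slot run independent frames back to back, starting at the slots congruent to $b$ modulo $B$. The memories are unchanged, and in every slot exactly $B-d$ mini-slots carry a message.

A set of $t$ slots meets at most $tB$ frames, each in at most $t$ positions. The leakages of independent frames add. Hence frame codes of rate $R$ make $(1-d/B)R$ achievable, and we may let $B\to\infty$.

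Fix $B$ and a chain $U\to T\to V\to X$. Put $a=I(V;Y)$, $s=\Delta(V|U)$ and $s_1=\Delta(T|U)$, and suppose that $0<s\le s_1$. Fix a small $\gamma>0$, and let $F$ be a finite field with $\frac1n\log|F|\to\gamma$. Choose nonnegative integers such that
$$\gamma\pi_0<I(U;Y),\qquad\gamma(\alpha+\pi_1)<I(T;Y|U),\qquad\gamma\pi_2<I(V;Y|T),\tag{3}$$
$$\gamma\pi_1>I(T;Z|U),\qquad\gamma(\pi_2+\kappa)\ge I(V;Z|T).\tag{4}$$
We take $\pi_0,\pi_2$ maximal and $\pi_1$ minimal, and then $\alpha$ maximal and $\kappa$ minimal. If the bound on $\pi_0$ or $\pi_2$ is zero, we instead set that integer to zero. With $\pi=\pi_0+\pi_1+\pi_2$, as $\gamma\to0$,
$$\gamma\alpha\to s_1,\qquad\gamma\kappa\to s_1-s,\qquad\gamma(\alpha+\pi)\to a.\tag{5}$$
If $T=V$, then $\pi_2=\kappa=0$.

**Lemma 3.3.** *For $k\in[1,B]$ let $A_k\in F^\alpha$, $K_k\in F^\kappa$ and $P_k=(P_{k0},P_{k1},P_{k2})$, with $P_{kj}\in F^{\pi_j}$, be jointly distributed with the messages of a frame. Let $\widetilde K_k\in F^\kappa$ be a function of $(A_k,K_k)$. Suppose that for every $S\subseteq[d+1,B]$ with $|S|\le t$,*
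$$(W_S,P_1^B,\widetilde K_1^B)\ \text{is uniform on the product of its alphabets.}\tag{6}$$
*Then $X_k$ can be generated from $(A_k,P_k,K_k)$ and fresh randomness so that, as $n\to\infty$:*

1. *with probability tending to one, Bob recovers $(A_k,P_{k0},P_{k1})$ from $Y_k$, and $P_{k2}$ from $(Y_k,K_k)$;*
2. *$I(W_S;Z_1^B)\to0$ for all these $S$, provided $\log|\mathcal W|=O(n)$.*

*Proof:* For each slot draw an independent superposition codebook from $p(u)p(t|u)p(v|t)$, with words
$$\mathbf u(P_{k0}),\qquad\mathbf t(P_{k0},P_{k1},A_k),\qquad\mathbf v(P_{k0},P_{k1},A_k,P_{k2},K_k).$$
Alice passes $\mathbf v$ through $p(x|v)$ to get $X_k$. Bob decodes the three layers successively, and needs $K_k$ only for the last. By (3), his error probability averaged over codebooks tends to zero.

For secrecy, fix $S$. Condition on $W_S$, on all the $P_{k0}$, and on the words $\mathbf u_k$ which they select. Let $m$ denote the remaining indices of all $B$ slots, and let $\mu$ be their conditional law. Put $Q(z)=\prod_kp(z_k|\mathbf u_k)$. For the words selected by $m$, and for $Q(z)>0$, put
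$$\ell_{k1}=\frac{p(z_k|\mathbf t_k)}{p(z_k|\mathbf u_k)},\qquad\ell_{k2}=\frac{p(z_k|\mathbf v_k)}{p(z_k|\mathbf u_k)}.$$
Let $I_1=I(T;Z|U)$, $I_2=I(V;Z|U)$ and $\eta>0$. Define
$$G_m(z)=\prod_{k=1}^B\ell_{k2}\,\mathbf 1\{\ell_{kj}\le2^{n(I_j+\eta)},\ j=1,2\},\qquad G=\sum_m\mu(m)G_m.$$

Eve's conditional output law $Q^*$ satisfies $Q^*\ge QG$ pointwise, and $\mathbb EG\le1$. The expected mass of $Q^*-QG$ equals the mass of $Q-Q\,\mathbb EG$. Call it $\theta_n$. Averaged over the $\mathbf u_k$, it is exponentially small by the Chernoff bound. The triangle inequality gives
$$\mathbb E\|Q^*-Q\|_1\le2\theta_n+\sup_z\sqrt{\operatorname{Var}G(z)}.\tag{7}$$

For a pair $m,m'$, give slot $k$ type 0 if the two values of $(P_{k1},A_k)$ differ, type 2 if all its indices agree, and type 1 otherwise. If all slots have type 0, then $G_m$ and $G_{m'}$ are independent.

In any case $\mathbb E[G_mG_{m'}]$ factors over the slots. A slot of type 0 contributes at most 1. A slot of type $j\in\{1,2\}$ contributes at most
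$$\mathbb E\big[\ell_{kj}^2\,\mathbf 1\{\ell_{kj}\le2^{n(I_j+\eta)}\}\big]\le2^{n(I_j+\eta)}.$$
For $j=1$ we have averaged over the two words $\mathbf v$, which are independent given $\mathbf t_k$.

Now draw $m,m'$ independently from $\mu$. Type 1 forces agreement in $P_{k1}$, and type 2 forces agreement in $(P_{k1},P_{k2},\widetilde K_k)$. By (6), a given pattern with $b_1$ slots of type 1 and $b_2$ of type 2 therefore contributes at most
$$\big(|F|^{-\pi_1}2^{n(I_1+\eta)}\big)^{b_1}\big(|F|^{-\pi_1-\pi_2-\kappa}2^{n(I_2+\eta)}\big)^{b_2}$$
to the variance. By (4), both bases are exponentially small if $\eta$ is small. There are $3^B-1$ patterns with $b_1+b_2>0$. Thus the average of (7) is exponentially small.

For fixed codebooks, $Q$ depends only on the $P_{k0}$, which are independent of $W_S$. So the law of $(W_S,Z_1^B)$ is, on average, exponentially close to a product law. There are finitely many $S$. By Markov's inequality, some codebooks have this property for all $S$ and are also reliable.

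Finally, $I(W_S;Z_1^B)\le\varepsilon t\log|\mathcal W|+h(\varepsilon)$, where $\varepsilon$ is the total variation distance to the product of the marginals and $h$ is the binary entropy. This tends to zero. $\square$

### B. Proof of Theorem 3.1

*Proof of Achievability:* Fix $p(u,x)$. If $s\le0$, $e=0$ or $d=0$, the minimum in (1) is at most $R_s$ and there is nothing to prove. Since Alice need not use all her memory, we may assume $1\le e\le t$. The rate to be achieved is then
$$s+\frac1t\min\{ds,\ e(a-s)\}.\tag{8}$$
We use Lemma 3.3 with $T=V=X$. Put
$$N=e+d,\qquad\tau=\lfloor\min\{\alpha/e,\ \pi/d\}\rfloor,\qquad r=\alpha+\lfloor ed\tau/t\rfloor,$$
and $\mathcal W=F^r$. By (5), $\gamma r$ tends to (8) as $\gamma\to0$.

Take $F$ to be an extension of a fixed field containing a primitive $N$th root of unity $\zeta$. Define
$$b(D)=\prod_{i=0}^{e-1}(1-\zeta^iD),\qquad g(D)=\prod_{i=e}^{N-1}(1-\zeta^iD).$$
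Their degrees are $e$ and $d$, and $b(D)g(D)=1-D^N$. Hence they are inverses modulo $D^N$.

For $k\in\mathbb Z$ let $\Xi_k=(\xi_{k,0},\ldots,\xi_{k,N-1},\xi'_k)$ be independent uniform vectors, with $\xi_{k,i}\in F^\tau$ and $\xi'_k\in F^{\alpha-e\tau}$. Regard each diagonal $(\xi_{j+i,i})_{0\le i<N}$ as a polynomial in $D$, and multiply it by $b(D)$ modulo $D^N$. This gives independent uniform vectors $c_{k,i}$, with
$$c_{k,i}=\sum_{l=0}^{\min(i,e)}b_l\,\xi_{k-l,i-l},\qquad\xi_{k,i}=\sum_{l=0}^{\min(i,d)}g_l\,c_{k-l,i-l}.\tag{9}$$
Let $A_k=(c_{k,0},\ldots,c_{k,e-1},\xi'_k)$. Let $P_k$ consist of $c_{k,e},\ldots,c_{k,N-1}$ and $\pi-d\tau$ fresh uniform symbols.

For $k\in[d+1,B]$ the message is $W_k=\Lambda_k\Xi_k$, where the matrix $\Lambda_k$ has full row rank $r$ and is chosen below. Given $W_k$, Alice uses $\omega_k$ to pick a uniform solution $\Xi_k$. For $1\le k\le d$ she draws $\Xi_k$ from $\omega_k$. She draws $\Xi_{1-e}^0$, which is needed only in slots $k\le e$, from $\omega_1$. By (9), the encoder has memory $e$ and the decoder has memory $d$.

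It remains to arrange (6). Let $J\subseteq[d+1,B]$ have $j\le t$ elements. Condition on all the $c_{k,i}$ with $i\ge e$. The diagonals remain independent. In each of its $\tau$ components, a diagonal is uniform on a coset of
$$\{g(D)q(D):\deg q<e\}.$$
The roots of $g$ are $d$ consecutive powers of $\zeta$, so this is a Reed–Solomon code of dimension $e$. Any $e$ of its coordinates are independent and uniform.

On each diagonal, select the first $e$ entries whose slots lie in $J$, or all such entries if there are fewer. An entry $\xi_{k,i}$ with $k\in J$ is certainly selected if $i<e$, or if $k$ is one of the first $e$ elements of $J$. So at least $ej+d\min(j,e)$ entries are selected. Counting also the $\xi'_k$, we get
$$\frac{H(\Xi_J|P_1^B)}{\log|F|}\ge\alpha j+d\tau\min(j,e)\ge rj.\tag{10}$$
The last step uses $\min(j,e)\ge je/t$.

For $k\in[d+1,B]$, the coordinates of $\Xi_k$ are linear forms in $(A_1^B,P_1^B)$. Let $E_k$ be their span after setting $P_1^B=0$. Then (10) says that $\dim\sum_{k\in J}E_k\ge r|J|$. Rado's theorem [16] states that if this holds for all $J\subseteq S$, then one can choose $r$ vectors from each $E_k$, $k\in S$, which are together linearly independent.

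Thus, for each $S$ with $|S|\le t$, the map $A_1^B\mapsto W_S$ has a minor of order $r|S|$ which is a nonzero polynomial in the entries of the $\Lambda_k$. The product of these minors over all $S$ has degree bounded independently of $n$. Since $|F|\to\infty$, for large $n$ it is nonzero at some point over $F$. This choice gives (6). Taking $|S|=1$ shows that each $\Lambda_k$ has full row rank. Lemma 3.3 completes the proof of achievability.

*Proof of Converse:* Take any finite set of channel uses, in time order, and let $M$ be a function of Alice's messages and random variables. Let $U_{(i)}$ consist of Eve's outputs before the $i$th use and Bob's outputs after it, within this set. Telescoping, as in [2], gives
$$H(M|\mathbf Z)-H(M|\mathbf Y)=\sum_i\big[I(M;Y_{(i)}|U_{(i)})-I(M;Z_{(i)}|U_{(i)})\big],\tag{11}$$
where $\mathbf Y,\mathbf Z$ are the outputs on the set. Each summand has the form $\Delta(V|U)$ with $V=(M,U_{(i)})$.

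For an input law $p$, let $a(p)=I(X;Y)$ and $s(p)=\max_{p(u|x)}\Delta(X|U)$. The function $s(p)$ is the upper concave envelope of $I(X;Y)-I(X;Z)$. Both functions are concave, and $s(p)\le a(p)$. For a more capable channel,
$$\Delta(V|U)=\Delta(X|U)-\Delta(X|V)\le s(p).$$

Let $p_j$ be the average input law in slot $j$, and let $S=[k,k+t-1]$. Bob decodes $W_S$ from the slots $[k-d,k+t-1]$. Fano's inequality, secrecy and (11) give
$$tR\le\sum_{j=k-d}^{k+t-1}s(p_j)+o(1).\tag{12}$$

Next let $e'=\min(e,t)$. Let $S_1$ be the first $e'$ slots of $S$, and let $S_2=S\setminus S_1$. The inputs in $S_2$ depend on nothing before slot $k$. So $Y_{k-d}^{k-1}$ is independent of $(W_S,Y_{S_2})$, and
$$ntR\le I(W_S;Y_{S_2})+I(W_S;Y_{S_1}|Y_{k-d}^{k-1},Y_{S_2})+o(n).$$
The second term is at most $I(X_{S_1};Y_{S_1})$. From the first we subtract $I(W_S;Z_{S_2})=o(n)$ and apply (11). Hence
$$tR\le\sum_{j\in S_1}a(p_j)+\sum_{j\in S_2}s(p_j)+o(1).\tag{13}$$

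Average (12) and (13) over $k\in[1,L]$, and let $\bar p$ be the average of $p_1,\ldots,p_L$. By concavity,
$$tR\le\min\{(t+d)s(\bar p),\ e'a(\bar p)+(t-e')s(\bar p)\}+O(1/L)+o(1).$$
Letting $n\to\infty$ and then $L\to\infty$ proves (1). For a degraded channel $I(X;Y)-I(X;Z)$ is already concave, so $U$ is not needed. $\square$

*Comment:* For $e=1$ we have $b(D)=1-D$. Each diagonal is then the chain of [8], in which a symbol is encrypted with the previous one, restarted after $d+1$ slots.

*Comment:* Suppose Alice remembers only messages, so that $X_k=f_k(W_{k-e}^k,\omega_k)$. Then there is a sharp threshold at $e=t$.

If $e<t$, the capacity is $R_s$. Indeed, given $W_{k-e}^{k-1}$, earlier outputs are independent of $(W_k,Y_k)$. So $nR\le I(W_{k-e}^k;Y_k)+o(n)$. Secrecy gives $I(W_{k-e}^k;Z_k)=o(n)$, and (11) yields $R\le R_s$.

If $e\ge t$, Theorem 3.1 is unchanged. Use (9) with $e=t$ and $W_k=\Xi_k$ for all $k\in\mathbb Z$, without frames, and repeat $t(d+1)$ independent codebooks periodically. The pairs $(A_j,P_j)$ are independent, and $W_S$ depends only on those with $j\in\bigcup_{k\in S}[k-d,k]$. This set consists of at most $t$ maximal intervals, each no longer than the period. The leakage adds over these intervals, and the proof of Lemma 3.3 applies to each of the finitely many cases.

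### C. Proof of Theorem 3.2

*Proof of Achievability:* Use $a,s,s_1$ as in Section III-A. If $s>s_1$, replacing $T$ by $V$ does not decrease the right side of (2). So assume $s\le s_1$. Since $s_1\le R_s$, we may also assume that the right side of (2) exceeds $s_1$. In particular $s_1>0$.

If $s=0$, replace $V$ by $T$ with a small probability, and include the coin which decides this in $U$, $T$ and $V$. This makes $s$ positive and changes (2) arbitrarily little. So we may assume $s>0$.

Let $\mathcal W=F^r$, where
$$r=\min\{\alpha+\pi,\ \alpha-\kappa+\lfloor d\alpha/t\rfloor\}.$$
By (5), $\gamma r$ tends to the right side of (2), and $\kappa\le\alpha\le r$ for small $\gamma$.

For $k\le d$, draw $A_k,P_k,K_k$ uniformly and independently, and put $\widetilde K_k=K_k$. For $k>d$, let $P_k^\circ$ be the first $r-\alpha$ symbols of $P_k$, and require
$$W_k=\sum_{i=0}^d\Lambda_{ki}A_{k-i}+\binom{0}{P_k^\circ},\qquad K_k=\sum_{i=1}^d\Gamma_{ki}A_{k-i},\qquad\widetilde K_k=K_k+\Gamma_{k0}A_k.\tag{14}$$
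We will choose the matrices so that the top $\alpha\times\alpha$ block of each $\Lambda_{k0}$ is invertible. Alice then solves (14) for $(A_k,P_k^\circ)$ and draws the rest of $P_k$ uniformly. It follows that $(A_1^B,P_1^B,K_1^d)$ is uniform.

Bob recovers each of $A_{k-d},\ldots,A_k$ from its own slot. He computes $K_k$, recovers $P_k$, and obtains $W_k$. Thus the decoder has memory $d$.

Condition (6) holds if the matrix taking $A_1^B$ to $(W_S,\widetilde K_{d+1}^B)$ has full row rank. Treat the entries of all $\Lambda_{ki},\Gamma_{ki}$ as distinct indeterminates. Each row belonging to slot $k$ has an indeterminate in every column of $A_{k-d}^k$. A set of rows drawn from exactly $j\ge1$ slots therefore meets at least $\alpha(j+d)$ columns. The number of these rows is at most
$$\kappa j+r\min(j,t)\le\kappa j+(\alpha-\kappa)j+d\alpha=\alpha(j+d).$$
By Hall's theorem the rows can be matched to distinct columns. So some minor using all the rows is a nonzero polynomial. As before, for large $n$ one choice over $F$ makes these minors nonzero for all $S$ and makes the top blocks invertible. Lemma 3.3 now proves (2), and hence the "if" part.

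*Proof of Converse:* Suppose $C(\infty,d,t)=C$. By a diagonal argument there is a sequence of codes satisfying Definition 1 with $R=C$. Fix $m\ge t$ and a large $L$. The terms $o(n)$ below may depend on $L$.

We first draw two consequences of working at rate $C$. For $k\in[1,L]$, let $\Pi_k$ consist of all messages, inputs and outputs of the slots $[1-d,k-1]$. Since $W_k$ is independent of $\Pi_k$, Fano's inequality gives
$$nC\ge I(X_k;Y_k)\ge I(\Pi_k;Y_k)+I(W_k;Y_k|\Pi_k)\ge I(\Pi_k;Y_k)+nC-o(n).$$
Therefore
$$I(\Pi_k;Y_k)=o(n),\qquad I(X_k;Y_k)=nC-o(n).\tag{15}$$
In the same way $I(W_k,Y_{k-d}^{k-1};Y_k)\ge nC-o(n)$, so
$$I(X_k;Y_k|W_k,Y_{k-d}^{k-1})=o(n).\tag{16}$$

Call two input letters equivalent if they give the same law of $Y$, and let $\bar X$ be the class of $X$. For $\eta>0$, $I(X;Y)$ is positive on the compact set of input laws with $H(\bar X)\ge\eta$. Hence there is a constant $c_\eta$ such that $H(\bar X)\le\eta+c_\eta I(X;Y)$ for every input law.

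Apply this to each letter of slot $k$, conditioned on $W_k$, on $Y_{k-d}^{k-1}$ and on Bob's earlier outputs in the slot. Summing and using (16), we get $H(\bar X_k|W_k,Y_{k-d}^k)\le n\eta+o(n)$ for every $\eta$. With $M_k=(W_k^L,\bar X_k^L)$, it follows that
$$H(M_k|Y_{k-d}^L)=o(n).\tag{17}$$

Now define $H_k(j)=H(M_k|Z_1^j,Y_{j+1}^L)$, and let $d<k\le L-m+1$. By (17), $H_k(k-d-1)=o(n)$. With $S=[k,k+t-1]$, secrecy and (15) give
$$\begin{aligned}H_k(k+t-1)&\ge H(W_S|Z_1^{k+t-1})-I(W_S,Z_1^{k+t-1};Y_{k+t}^L)\\&\ge ntC-o(n)-\sum_{j=k+t}^LI(\Pi_j;Y_j)=ntC-o(n).\end{aligned}$$
Also $H_k(k+m-1)\ge0$. So the increments $\delta_{kj}=\frac1n[H_k(j)-H_k(j-1)]$ satisfy
$$\sum_{j=k-d}^{k+t-1}\delta_{kj}\ge tC-o(1),\qquad\sum_{j=k-d}^{k+m-1}\delta_{kj}\ge-o(1).\tag{18}$$

Pick a channel use uniformly from the slots $[m+d,L-d]$, independently of everything else. Let $\mathsf j$ be its slot, and let $X,Y,Z$ be its input and outputs. Let $U$ consist of its position, Eve's earlier outputs and Bob's later outputs, within the slots $[1,L]$. Put
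$$V_l=(U,M_{\mathsf j-l}),\qquad-d\le l<m.$$
Each $V_l$ is a function of $V_{l+1}$. Since the channel is memoryless and has no feedback,
$$U\to V_{-d}\to\cdots\to V_{m-1}\to X\to(Y,Z)$$
is a Markov chain. Telescoping as in (11) gives $\Delta(V_l|U)=\mathbb E\,\delta_{\mathsf j-l,\mathsf j}$ and $|\delta_{kj}|\le\log|\mathcal X|$.

Sum these identities over $l$ and group the terms by $k=j-l$. For fixed $m$, all but a bounded number of groups are complete sums as in (18). Thus, with $\varepsilon=O(1/L)+o(1)$,
$$\sum_{l=-d}^{t-1}\Delta(V_l|U)\ge tC-\varepsilon,\qquad\sum_{l=-d}^{m-1}\Delta(V_l|U)\ge-\varepsilon.\tag{19}$$

For $l\ge0$, $V_l$ determines $\bar X$. Hence $I(V_l;Y|U)=I(X;Y|U)$, while $I(V_l;Z|U)$ is nondecreasing in $l$. So $\Delta(V_l|U)\le\Delta(V_0|U)$ for $l\ge0$. Also $I(V_0;Y)=I(X;Y)\ge C-o(1)$, by (15) and concavity.

Take $V=V_0$. Let $T$ be the one among $V_{-d},\ldots,V_{-1}$ with the largest $\Delta(\cdot|U)$, or $T=V$ if $d=0$. Then (19) gives
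$$t\Delta(V|U)+d\Delta(T|U)\ge tC-\varepsilon,\qquad\Delta(V|U)\ge-\frac{d\log|\mathcal X|+\varepsilon}{m}.$$

The triple $(I(V;Y),\Delta(V|U),\Delta(T|U))$ is determined by $p(x)$ and by expectations of finitely many continuous functions of $p(x|U)$, $p(x|T)$ and $p(x|V)$. Apply Carathéodory's theorem to $U$, then to $T$ given $U$, and then to $V$ given $T$. This bounds the three alphabets, so the possible triples form a compact set. Letting $n$, $L$ and $m$ tend to infinity in this order, we obtain a chain with
$$I(V;Y)=C,\qquad\Delta(V|U)\ge0,\qquad\Delta(V|U)+\frac dt\Delta(T|U)\ge C.\qquad\square$$

## IV. Examples

### A. Gaussian Wiretap Channel

Let the noise variances at Bob and Eve be $\sigma_b^2<\sigma_e^2$, and let the average power in each slot be at most $\mathsf P$. The Gaussian input maximizes both $I(X;Y)$ and $I(X;Y)-I(X;Z)$ [17], giving
$$C=\frac12\log\Big(1+\frac{\mathsf P}{\sigma_b^2}\Big),\qquad R_s=C-\frac12\log\Big(1+\frac{\mathsf P}{\sigma_e^2}\Big).$$
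Inequalities (12) and (13) therefore hold with $R_s$ and $C$ in place of $s(p_j)$ and $a(p_j)$.

For achievability, take finite input constellations of power below $\mathsf P$ which approach both maxima. The proof of Lemma 3.3 holds with output densities. A codeword violates the power constraint with exponentially small probability, and is then replaced by zero. Hence
$$C(e,d,t)=\min\Big\{C,\ \Big(1+\frac dt\Big)R_s,\ R_s+\frac et(C-R_s)\Big\}.$$

With $\lambda=C/R_s$, the Shannon capacity is achieved exactly when
$$e\ge t\quad\text{and}\quad d\ge t(\lambda-1).$$
In [8], an integer $\lambda$ is the number of slots which the scheme takes to reach $C$. For $t=1$, it is also the shortest decoding window $d+1$ of any scheme of rate $C$.

### B. Binary Symmetric Main Channel with an Erasure Eavesdropper

Let Bob have crossover probability $\epsilon\in(0,\frac12)$, let Eve have erasure probability $\beta$, and let $e=\infty$. For $p=\Pr\{X=1\}$,
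$$\psi(p)=I(X;Y)-I(X;Z)=h\big(\epsilon+(1-2\epsilon)p\big)-h(\epsilon)-(1-\beta)h(p).$$
Writing $p_U=\Pr\{X=1|U\}$, we have $\Delta(T|U)=\mathbb E\psi(p_U)-\mathbb E\psi(p_T)$.

Assume $4\epsilon(1-\epsilon)<\beta<1$. Then $\psi''(\frac12)<0$, so $R_s>0$. Also $\psi(p)<0$ for small $p>0$, so the main channel is not more capable. By Mrs. Gerber's lemma [18], $\psi$ is a convex function of $h(p)$. Therefore
$$\psi(p)\le(\beta-h(\epsilon))\,h(p).\tag{20}$$
The condition $I(V;Y)=C$ forces $X$ to be uniform and determined by $V$. In that case $\Delta(V|U)=\mathbb E\psi(p_U)$.

If $\beta\ge h(\epsilon)$, then $\psi$ is largest at $\frac12$. A constant $U$ is optimal, and the best $T$ gives $\Delta(T|U)=\psi(\frac12)-\min\psi=R_s$. By Theorem 3.2,
$$C(\infty,d,t)=C\iff\frac dt\ge\frac{1-\beta}{R_s}.$$
For $\epsilon=0.1$, $\beta=0.5$ and $t=1$ we have $R_s\approx0.059$, and the least decoder memory is $d=9$. Chains with $T=V$, which do not use previous slots as noise, would need $d=17$.

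If $\beta<h(\epsilon)$, then (20) and $\Delta(V|U)\ge0$ force $U$ to determine $X$. Both $\Delta(V|U)$ and $\Delta(T|U)$ then vanish. So $C(\infty,d,t)<C$ for every finite $d$, although $R_s>0$.

The threshold for $d/t$ thus jumps from $C/R_s$ at $\beta=h(\epsilon)$ to infinity just below it. At $\beta=h(\epsilon)$, the equivocation rate available at rate $C$ in the region of [2] is zero. Even so, a finite window keeps every $t$ messages secret at that rate.

## V. Conclusion

For more capable wiretap channels we have found the exact tradeoff between rate, encoder memory, decoder memory and the number of messages kept jointly secret. For general discrete memoryless channels with unrestricted encoder memory, we have found the least decoder memory which gives the Shannon capacity. For channels which are not more capable, the capacity below this threshold and the least encoder memory at the threshold remain open.
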